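# Paying Multiplexing Once per Flow: Hop-Free Bounds in Stochastic Network Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic pay multiplexing only once (PMOO) principle charges each burst once, however many servers it crosses. Its stochastic version for tree networks, due to Bouillard, Nikolaus and Schmitt, still pays one factor per server. We ask whether this per-hop cost is necessary, and show that it is not.

We consider trees of constant-rate servers under blind multiplexing. The flows are independent and satisfy a $(\sigma,\rho)$-constraint on an interval of Chernoff parameters. We prove backlog and delay bounds in which the number of servers does not appear. Each flow pays a single Kingman-type term, determined by the smallest spare capacity between its entry and the root. The sum of these terms is multiplied by a factor of order at most $\ln^{3/2}(2\min\{n,1/\varepsilon\})$, where $n$ is the number of servers and $1-\varepsilon$ is the highest utilization.

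For $\sigma=0$ and small $\varepsilon$, this factor is the exact worst-case order for the mean backlog. It is attained by interleaved tandems with Bernoulli cross traffic and static priorities. The upper bound replaces the union bound by a one-sided chaining argument. All constants are universal, and none is optimized.

## 1 Introduction

Stochastic network calculus (SNC) bounds the tails of end-to-end backlogs and delays from the moment-generating functions (MGFs) of the traffic [1, 2]. An important test of such bounds is how they grow with the size of the network.

This growth has mostly been studied in the *canonical tandem*, where each of $n$ servers has its own cross flow. Under independence, the bounds are $O(n)$ [2]. Without it, they are $O(n\ln n)$ [3], and this order can occur [4].

When cross flows stay for many hops, one should expect better. Deterministic network calculus captures this by the pay multiplexing only once (PMOO) principle [5, 6]. For token-bucket flows and constant-rate servers, PMOO bounds the backlog by the sum of the bursts, whatever the length of the paths.

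Bouillard, Nikolaus and Schmitt [7] brought PMOO to SNC for all tree networks, including those with interleaved flows. Their end-to-end service contains each arrival process once. Its bounding generating function, however, has one geometric factor for every server. These factors come from a union bound over the starting times of the backlogged periods. Bouillard [8] later replaced this union bound by a martingale argument at one server, keeping it at the others. The refined tandem bounds of Ciucu and Mehri [9] concern a single stream of jobs.

This raises a question that, to our knowledge, has not been considered:

> *Can a stochastic PMOO bound be a sum over the flows only? If so, how many times must each flow really be paid?*

Suppose that flow $i$ has rate $r_i$ and variance of order $\kappa r_i$ per slot. Let $\eta_i$ be the smallest spare capacity between its entry and the root. Kingman's bound for this flow alone, at one server with that spare capacity, has order $\kappa r_i/\eta_i$. Paying every flow once thus means a backlog of order $\kappa\Phi$, where $\Phi=\sum_i r_i/\eta_i$.

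Let $1-\varepsilon$ be the highest utilization. For constant-rate servers and the traffic hypotheses of Section 2, our contributions are as follows.

- We prove backlog and delay bounds for all trees in which $n$ does not appear (Theorem 2). For $\sigma=0$ and $\varepsilon\le1/2$, they give
$$\mathbf E[q(t)]=O\big(\kappa\Phi\,\ln^{3/2}(2\min\{n,1/\varepsilon\})\big).$$
The flows need not have independent increments.
- For Bernoulli cross traffic and a small common spare capacity, we prove a lower bound of order $\kappa\Phi$ for *every* interference pattern in a tandem (Theorem 3).
- In the same setting, we determine the order of the mean backlog of interleaved tandems of any length and any cross-flow span (Theorem 4). It follows that the logarithmic factor above is optimal (Corollary 1).
- We extend the upper bounds to partially dependent flows (Corollary 2).

The exponent $3/2$ is twice the exponent $3/4$ known from planar matching, due to Shor [10], Leighton and Shor [11], and Rhee and Talagrand [12]; see also [13]. Our lower bound adapts Shor's multiscale construction. The matching upper bounds concern independent points in a square and do not apply to our setting. We have a tree with unequal capacities, arbitrary dependence in time, and control of upper tails only. To handle this, we combine chaining with brackets [14] and a square-function estimate in the style of Jones [15].

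## 2 MGF-based Network Calculus and Chaining

We first present the model, then rewrite the PMOO formula, and finally state two tools. Throughout, $K$ and $c$ are positive universal constants that may change from line to line. Constants with a subscript are fixed.

### 2.1 Stochastic network calculus framework

**Tree networks.** We use the model of [7]. Time is discrete and the network starts empty. The servers $1,\dots,n$ form a tree directed to $n$. The successor of $j$ is $j^\bullet$, and $n^\bullet=n+1$. Server $j$ is work-conserving and serves at least $C_j$ per slot while backlogged. The scheduling among flows is arbitrary. Data can cross several servers within one slot.

**Flows.** There are $m$ flows. Flow $i$ enters at server $f_i$, and $e_i$ denotes the successor of its last server. We write $i\in j$ if it crosses server $j$. Its non-negative arrivals in a set $J$ of slots are $A_i(J)$, and $A_i(s,t)=A_i(\{s+1,\dots,t\})$.

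Flow 1 is the flow of interest and ends at the root. If $D_1$ is its departure process, its backlog and delay are
$$q(t)=A_1(0,t)-D_1(0,t),\qquad d(t)=\inf\{T\in\mathbb N: A_1(0,t)\le D_1(0,t+T)\}.$$

**Hypotheses.** There are $\kappa>0$, $r_i>0$ and $\sigma_i\ge0$ such that:

- $(H_1)$ The arrival processes are mutually independent.
- $(H_2)$ For all $s\le t$ and $0<\theta\le1/\kappa$,
$$\mathbf E[e^{\theta A_i(s,t)}]\le e^{\theta(\sigma_i+r_i(1+\kappa\theta)(t-s))}.$$
- $(H_3)$ Every spare capacity $\delta_j=C_j-\sum_{i\in j}r_i$ is positive.

Hypothesis $(H_2)$ holds for some $\kappa$ whenever the usual functions $\sigma_{A_i}(\theta)$ and $\rho_{A_i}(\theta)$ are respectively bounded and Lipschitz near $0$. This covers the exponential, Weibull and Markov-modulated traffic of [7]. For Bernoulli or Poisson arrivals of unit packets, it holds with $\kappa=1$, $\sigma_i=0$ and $r_i$ equal to the mean rate.

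**Parameters.** Let $\eta_i$ be the smallest $\delta_j$ on the path from $f_i$ to the root. Set
$$\varepsilon=\min_j\frac{\delta_j}{C_j},\qquad \sigma=\sum_i\sigma_i,\qquad \Phi=\sum_i\frac{r_i}{\eta_i},\qquad L=\ln\Big(3+\frac{\min\{m,\Phi\}}{1+\varepsilon\Phi}\Big).$$
Then
$$1<L\le\ln(3+\min\{m,1/\varepsilon\}),\qquad \Phi\ge\frac{1-\varepsilon}{\varepsilon}.\tag{1}$$
For the last inequality, keep in $\Phi$ only the flows that cross a server attaining $\varepsilon$.

### 2.2 The PMOO formula as a maximum over timings

A *timing ending at $t$* is an integer vector $\mathbf t=(t_1,\dots,t_{n+1})$ with $t_{n+1}=t$ and $0\le t_j\le t_{j^\bullet}$. It gives server $j$ the duration $w_j=t_{j^\bullet}-t_j$. It gives flow $i$ the interval $I_i=\{t_{f_i}+1,\dots,t_{e_i}\}$.

**Theorem 1** ([7, Theorem 6], for constant rates). *For every sample path and every $t$, there is a timing ending at $t$ such that*
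$$D_1(0,t)\ge A_1(0,t_{f_1})+\Big[\sum_jC_jw_j-\sum_{i\ge2}A_i(I_i)\Big]_+ .$$

For a family $\mathbf J=(J_1,\dots,J_m)$ of finite sets of slots, define
$$a(\mathbf J)=\sum_i r_i|J_i|,\qquad Z(\mathbf J)=\sum_iA_i(J_i)-a(\mathbf J).$$
We write $a(\mathbf t)$ and $Z(\mathbf t)$ for the family $(I_i)$ of a timing, and set $\Delta(\mathbf t)=\sum_j\delta_jw_j$.

The length of $I_i$ is the sum of the $w_j$ along the path of flow $i$. Hence $\sum_jC_jw_j=a(\mathbf t)+\Delta(\mathbf t)$. With Theorem 1 and the definition of $\varepsilon$, this gives
$$q(t)\le\max_{\mathbf t}\,\big(Z(\mathbf t)-\Delta(\mathbf t)\big),\qquad a(\mathbf t)\le\Delta(\mathbf t)/\varepsilon.\tag{2}$$

A union bound over all timings gives the backlog bound of [7]:
$$\mathbf P(q(t)\ge b)\le \frac{e^{-\theta(b-\sum_i\sigma_{A_i}(\theta))}}{\prod_{j=1}^n\big(1-e^{-\theta\delta_j(\theta)}\big)},\qquad \delta_j(\theta)=C_j-\sum_{i\in j}\rho_{A_i}(\theta).\tag{3}$$
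It is valid when all $\delta_j(\theta)$ are positive. It ignores that many timings involve almost the same arrivals.

### 2.3 Chaining framework

The first tool is a Chernoff bound.

**Lemma 1.** *Let $\kappa=1$, and let each $J_i$ be a fixed union of at most two intervals. For all $h>0$,*
$$\mathbf P\Big(Z(\mathbf J)>2\sigma+3\sqrt{a(\mathbf J)h}+2h\Big)\le e^{-h}.$$

*Proof.* If each $J_i$ is a single interval, then $(H_1)$ and $(H_2)$ give
$$\mathbf E[e^{\theta Z(\mathbf J)}]\le e^{\theta\sigma+\kappa\theta^2a(\mathbf J)},\qquad 0<\theta\le1/\kappa.\tag{4}$$
In general, split $\mathbf J$ into two such families and write $a=a(\mathbf J)$. By Cauchy–Schwarz, $\mathbf E[e^{\theta Z(\mathbf J)}]\le e^{2\theta\sigma+2\theta^2a}$ for $\theta\le1/2$.

The case $a=0$ is trivial. Otherwise, apply Markov's inequality with $\theta=\min\{1/2,\sqrt{h/(2a)}\}$. For this value, $h/\theta+2\theta a\le2h+2\sqrt{2ah}$. ∎

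The second tool describes monotone functions at increasing resolutions. Fix a partition of $[0,1)$ into $m$ intervals. Let $\mathcal G$ be the set of non-decreasing functions $[0,1)\to[0,1]$ that are constant on each of them. We write $\operatorname{osc}_{\mathcal C}$ for the supremum minus the infimum over a set $\mathcal C$.

**Lemma 2** (Nested brackets). *Let $Q\ge1$ be an integer. Set $\lambda_k=2^k\sqrt Q$ if $2^k<m$, and $\lambda_k=\sqrt{m2^k}$ otherwise.*

*There are finite partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal G$, each refining the previous one, and weights $H_k(\mathcal C)\ge0$ with $\sum_{\mathcal C\in\mathcal P_k}e^{-H_k(\mathcal C)}=1$, such that the following holds. Fix any element of $\mathcal G$, let $\mathcal C_k$ be its cell in $\mathcal P_k$, and put*
$$H_k=H_k(\mathcal C_k),\qquad O_k=\int_0^1\operatorname{osc}_{g\in\mathcal C_k}g(x)\,dx .$$

*(a) For all $k$, we have $H_k\le KQ2^k$ and $O_k\le16\cdot2^{-k}$.*

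*(b) If $0\le k_0\le k_1$ and at most $Q^2$ integers $k\in[k_0,k_1]$ satisfy $2^k<m$, then*
$$\sum_{k=k_0}^{k_1}\Big(\frac{H_{k+1}}{\lambda_k}+\lambda_kO_k\Big)\le KQ^{3/2}.$$

The proof is in Appendix A. Part (b) reflects the fact that a monotone function cannot be rough at all scales simultaneously.

## 3 Tree Network Analysis without a Per-Hop Cost

In this section we assume $(H_1)$–$(H_3)$. We first remove the tree from the problem, then bound $Z$ uniformly over timings, and finally derive performance bounds.

Fix $t$. For $V>0$, let $\mathcal T_V$ be the finite set of timings ending at $t$ with $\Delta(\mathbf t)\le V$.

### 3.1 From timings to monotone functions

**Lemma 3.** *There are four maps $\mathbf t\mapsto g^\nu_{\mathbf t}$, $\nu=1,\dots,4$, each from $\mathcal T_V$ to a set of the form $\mathcal G$, such that every non-empty $\mathcal C\subseteq\mathcal T_V$ satisfies*
$$\sum_ir_i\big(\operatorname{osc}_{\mathcal C}t_{f_i}+\operatorname{osc}_{\mathcal C}t_{e_i}\big)\le4V\Phi\sum_{\nu=1}^4\int_0^1\operatorname{osc}_{\mathcal C}g^\nu_{\mathbf t}(x)\,dx .$$

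*Proof.* Say that flow $i$ has class $k\in\mathbb Z$ if $2^k\le\eta_i<2^{k+1}$, and then set $\hat\eta_i=2^k$. Thus $\hat\Phi:=\sum_ir_i/\hat\eta_i\le2\Phi$.

Let $\mathcal S_k$ consist of $n+1$ and of the servers whose whole path to the root has spare capacity at least $2^k$. This is a subtree. It contains $f_i$ and $e_i$ for every flow of class $k$. A depth-first tour of $\mathcal S_k$, starting and ending at $n+1$, crosses each edge twice.

Sort the flows by class, and within a class by the first visit of the tour to $f_i$. This order does not depend on the timing. Consider the sequence $z_i=\hat\eta_i(t-t_{f_i})$, with a zero inserted before and after each class. Its total variation is at most
$$\sum_k2^{k+1}\sum_{j:\,\delta_j\ge2^k}w_j\le4\Delta(\mathbf t)\le4V.$$
The sequence starts and ends at zero, so its total increase and total decrease are each at most $2V$. Taking cumulative increases and decreases gives $z_i=2V(g_i^1-g_i^2)$, where $g^1$ and $g^2$ are non-decreasing sequences in $[0,1]$.

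Turn these sequences into step functions by giving flow $i$ an interval of length $r_i/(\hat\eta_i\hat\Phi)$. Then
$$\sum_ir_i\operatorname{osc}_{\mathcal C}t_{f_i}=\sum_i\frac{r_i}{\hat\eta_i}\operatorname{osc}_{\mathcal C}z_i\le2V\hat\Phi\int_0^1\big(\operatorname{osc}_{\mathcal C}g^1+\operatorname{osc}_{\mathcal C}g^2\big).$$
The same construction with $e_i$ in place of $f_i$ gives $g^3$ and $g^4$. ∎

### 3.2 A uniform bound over all timings

Hypothesis $(H_2)$ controls only upper tails. We therefore approximate every interval $I_i$ from the inside, so that each refinement only adds arrivals.

**Lemma 4.** *Let $\kappa=1$, $y\ge1$ and $M=\Phi L^{3/2}+y/\varepsilon+\sigma\ln(2/\varepsilon)$. There is a universal $K_1$ such that, for $V\ge K_1M$,*
$$\mathbf P\Big(\max_{\mathbf t\in\mathcal T_V}Z(\mathbf t)>V/4\Big)\le e^{-y}.$$

*Proof.* **Scales.** Set
$$k_0=\lceil\log_2(1+\varepsilon\Phi)\rceil,\qquad k_1=\lceil\log_2(1+\Phi)\rceil+11.$$
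Then $k_1-k_0\le12+\log_2(1/\varepsilon)$. The number of $k\in[k_0,k_1]$ with $2^k<m$ is at most
$$13+\log_2\Big(1+\frac{\min\{m,\Phi\}}{1+\varepsilon\Phi}\Big)\le15L.$$
So Lemma 2(b) applies with $Q=\lceil\sqrt{15L}\,\rceil$. We have
$$\Phi Q^3\le KM,\qquad Q/\varepsilon\le KM.\tag{5}$$
For the second inequality, (1) gives $1/\varepsilon\le2\Phi$ if $\varepsilon\le1/2$, and $L\le\ln5$ otherwise.

**Brackets.** Put two timings in the same level-$k$ cell if, for each $\nu$, their functions $g^\nu$ lie in the same cell of Lemma 2. From now on, $H_k$ and $O_k$ denote the sums of the four corresponding quantities. The sum of $e^{-H_k}$ over the level-$k$ cells is at most one. The bounds of Lemma 2 hold with an extra factor $4$.

Fix $\mathbf t\in\mathcal T_V$. Taking extrema over its level-$k$ cell, define the intervals of slots
$$I^-_{i,k}=(\max t_{f_i},\ \min t_{e_i}],\qquad I^+_{i,k}=(\min t_{f_i},\ \max t_{e_i}].$$
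They satisfy $I^-_{i,k}\subseteq I^-_{i,k+1}\subseteq I_i\subseteq I^+_{i,k}$. Moreover, $|I^+_{i,k}\setminus I^-_{i,k}|\le\operatorname{osc}t_{f_i}+\operatorname{osc}t_{e_i}$, even when $I^-_{i,k}$ is empty.

Write $\mathbf I^\pm_k$ for these families, and take set differences flow by flow. By Lemma 3,
$$\omega_k:=a(\mathbf I_k^+\setminus\mathbf I_k^-)\le4V\Phi O_k\le256\,V\Phi\,2^{-k}.\tag{6}$$
In particular, $\omega_{k_1}\le V/8$.

**The chain.** Define
$$\mathbf J_{k_0-1}=\mathbf I^-_{k_0},\qquad \mathbf J_k=\mathbf I^-_{k+1}\setminus\mathbf I^-_k\quad(k_0\le k<k_1),\qquad \mathbf J_{k_1}=\mathbf I^+_{k_1}\setminus\mathbf I^-_{k_1}.$$
Each $\mathbf J_k$ has at most two intervals per flow, and is determined by the level-$(k+1)$ cell. For $k\ge k_0$, we have $a(\mathbf J_k)\le\omega_k$.

The families $\mathbf J_{k_0-1},\dots,\mathbf J_{k_1-1}$ partition $\mathbf I^-_{k_1}$. Since arrivals are non-negative, the rest of the intervals $I_i$ contributes at most $Z(\mathbf J_{k_1})+\omega_{k_1}$ to $Z(\mathbf t)$. Therefore
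$$Z(\mathbf t)\le\frac V8+\sum_{k=k_0-1}^{k_1}Z(\mathbf J_k).\tag{7}$$

Let $y_k=y+k-k_0+2$. Apply Lemma 1 with $h=H_{k+1}+y_k$ to every $k$ and every level-$(k+1)$ cell. The total failure probability is at most $\sum_{k\ge k_0-1}e^{-y_k}\le e^{-y}$. Outside the failure event, for all timings and all $k$,
$$Z(\mathbf J_k)\le2\sigma+3\sqrt{a(\mathbf J_k)(H_{k+1}+y_k)}+2(H_{k+1}+y_k).\tag{8}$$

**Summation.** For the first link, (2) gives $a(\mathbf J_{k_0-1})\le V/\varepsilon$, and Lemma 2(a) gives $H_{k_0}\le KQ(1+\varepsilon\Phi)$. By (5), its square-root term is at most $K\sqrt{VM}$.

For the other links, (6), the arithmetic–geometric mean inequality and Lemma 2(b) give
$$\sum_{k=k_0}^{k_1}\sqrt{\omega_kH_{k+1}}\le\sqrt{V\Phi}\sum_{k=k_0}^{k_1}\Big(\frac{H_{k+1}}{\lambda_k}+\lambda_kO_k\Big)\le K\sqrt{V\Phi Q^3}\le K\sqrt{VM}.$$
Also by (6),
$$\sum_{k=k_0}^{k_1}\sqrt{\omega_ky_k}\le K\sqrt{V\Phi2^{-k_0}y}\le K\sqrt{Vy/\varepsilon}\le K\sqrt{VM}.$$

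There are at most $K\ln(2/\varepsilon)$ links. So the remaining terms of (8) sum to at most
$$K\big(\sigma\ln(2/\varepsilon)+Q(1+\Phi)+y\ln^2(2/\varepsilon)\big)\le KM.$$
Now (7) yields $Z(\mathbf t)\le V/8+K\sqrt{VM}+KM$. This is at most $V/4$ when $K_1$ is large enough. ∎

### 3.3 Performance bounds

The main result follows by summing over the possible sizes of $\Delta$.

**Theorem 2** (Hop-free PMOO). *There is a universal constant $K_0$ with the following property. Consider any tree network satisfying $(H_1)$–$(H_3)$, and set*
$$b(x)=K_0\Big(\kappa\Phi L^{3/2}+\frac{\kappa x}{\varepsilon}+\sigma\ln\frac2\varepsilon\Big).$$
*For all $t$, all $x\ge1$ and all integers $T\ge b(x)/(r_1+\eta_1/2)$,*
$$\mathbf P(q(t)>b(x))\le e^{-x},\qquad \mathbf P(d(t)>T)\le e^{-x}.$$
*In particular, $\mathbf E[q(t)]\le b(2)$.*

Note that $r_1+\eta_1$ is the smallest residual rate on the path of flow 1.

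*Proof.* Measuring data in units of $\kappa$ changes neither $\Phi$ nor $\varepsilon$, so assume $\kappa=1$. Let $M_0$ be the value of $M$ at $y=x$.

For each integer $p\ge0$, apply Lemma 4 with $y=x+p+1$ and $V_p=2^{p+1}K_1M_0$. This is allowed, since the corresponding $M$ is at most $(p+2)M_0$. The total failure probability is at most $e^{-x}$.

Outside the failure event, a timing with $\Delta\le V_0$ has $Z\le V_0/4$. A timing with $V_{p-1}<\Delta\le V_p$ has $Z\le V_p/4<\Delta/2$. With $K_0=K_1/2$, we obtain
$$\mathbf P\Big(\max_{\mathbf t}\big(Z(\mathbf t)-\Delta(\mathbf t)/2\big)>b(x)\Big)\le e^{-x}.\tag{9}$$
The backlog bound follows from (2), and the bound on the mean by integration.

Now suppose $d(t)>T$, so that $A_1(0,t)>D_1(0,t+T)$. Theorem 1 gives a timing ending at $t+T$ with $t_{f_1}<t$ and
$$A_1(t_{f_1},t)+\sum_{i\ge2}A_i(I_i)>a(\mathbf t)+\Delta(\mathbf t).$$
Define $\tilde Z$ like $Z$, but with the arrivals of flow 1 after time $t$ replaced by $r_1$ per slot. The last inequality reads $\tilde Z(\mathbf t)>\Delta(\mathbf t)+r_1T$. Also, $\Delta(\mathbf t)\ge\eta_1|I_1|\ge\eta_1T$. Hence
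$$\tilde Z(\mathbf t)-\Delta(\mathbf t)/2>(r_1+\eta_1/2)T\ge b(x).$$
The modified arrivals satisfy $(H_1)$ and $(H_2)$ with the same parameters. So (9), applied at time $t+T$, bounds the probability of this event. ∎

### 3.4 Relation to state-of-the-art analyses

**Example 1** (Canonical tandem). Take $n$ identical servers, one through flow and $n$ one-hop cross flows. Let all flows have the same rate, with $\sigma=0$ and $\varepsilon\le1/2$. Then $\Phi=(n+1)(1-\varepsilon)/(2\varepsilon)$ and $L\le\ln7$. Theorem 2 gives $\mathbf E[q(t)]=O(\kappa n/\varepsilon)$, which recovers the linear growth of [2]. Here the growth is due to the number of flows.

**Example 2** (Aggregation line). At each of $n$ servers in line, a Poisson flow of unit packets with rate $1/n$ enters and travels to the root. Flow 1 enters at server 1. Let $C_j=j/(n(1-\varepsilon))$, so that all servers have the same utilization, and keep $\varepsilon$ fixed.

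In (3), both $\theta$ and the $\delta_j(\theta)$ are bounded above independently of $n$. Each server therefore contributes a factor bounded away from one, and (3) is trivial unless $b=\Omega(n)$. On the other hand,
$$\Phi=\frac{1-\varepsilon}{\varepsilon}\sum_{j=1}^n\frac1j .$$
At any fixed violation probability, Theorem 2 thus gives a backlog bound of $O(\ln n)$.

## 4 Tightness in Tandem Networks

We now compare Theorem 2 with the true backlog.

A *Bernoulli tandem* has $n$ servers in line and $m-1\ge1$ cross flows, each crossing some interval of servers. In every slot, each cross flow independently brings one unit with probability $1/2$. Let $N_j$ be the number of cross flows at server $j$. Flow 1 crosses all servers and has the constant rate $r_1=\max_jN_j$. Server $j$ gives priority to the cross flows and works at exactly the rate
$$C_j=r_1+N_j/2+\delta .$$

The hypotheses hold with $\kappa=1$, $\sigma=0$ and all $\eta_i=\delta$. Moreover,
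$$\frac{m-1}{2\delta}\le\Phi\le\frac{3(m-1)}{2\delta}.\tag{10}$$

Since $C_j\ge N_j$, cross traffic never waits. At server $j$, flow 1 therefore obeys Lindley's recursion with the service process $C_j(t-s)-\sum_{1\ne i\in j}A_i(s,t)$. Its output equals the (min,plus)-convolution of its input with this process. Composing these convolutions shows that (2) is an equality:
$$q(t)=\max_{\mathbf t}\big(Z(\mathbf t)-\Delta(\mathbf t)\big).\tag{11}$$

**Block timings.** Write $X_i(s,t)=A_i(s,t)-(t-s)/2$ for a cross flow. We build a random timing in three steps.

1. Split the servers into blocks of consecutive servers.
2. Give the blocks consecutive deterministic time windows, in the same order, with the last one ending at $t$. This is possible for large $t$.
3. For a block with window $(s,s+T]$, choose a set $F$ of cross flows that enter in the block and cross its last server. Choose non-decreasing times $t_j\in[s,s+T]$ for its servers, depending only on the arrivals of $F$ in this window.

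The intersection of any $I_i$ with a window is determined by the times chosen in that block. By independence, flows outside $F$ therefore contribute zero mean to $Z$ in that window. Also, $\Delta$ is at most $\delta$ times the total length of the windows. So (11) gives
$$\mathbf E[q(t)]\ge\sum_{\text{blocks}}\Big(\mathbf E\sum_{i\in F}X_i(t_{f_i},s+T)-\delta T\Big).\tag{12}$$

We will also use Khintchine's inequality: a sum $Y$ of $N$ independent uniform $\pm1/2$ variables satisfies $\mathbf E[Y_+]\ge c_1\sqrt N$.

### 4.1 Arbitrary interference patterns

In a Bernoulli tandem, every flow must be paid at least once, up to a constant factor.

**Theorem 3.** *There is a universal $\delta_0>0$ such that every Bernoulli tandem with $0<\delta\le\delta_0$ satisfies, for all large $t$,*
$$c\,\Phi\le\mathbf E[q(t)]\le K\,\Phi L^{3/2}.$$

*Proof.* For $\delta\le1$ we have $\varepsilon\le1/2$, so the upper bound follows from Theorem 2 and (1).

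For the lower bound, make each server a block. Let $F$ consist of the $\nu_j$ cross flows entering at server $j$, and take $T=\lfloor\nu_j(c_1/(2\delta))^2\rfloor$. Choose $t_j=s$ if $\sum_{i\in F}X_i(s,s+T)>0$, and $t_j=s+T$ otherwise.

For $\delta\le c_1/2$, this block contributes at least $c_1\sqrt{\nu_jT}-\delta T\ge c\nu_j/\delta$ to (12). Since $\sum_j\nu_j=m-1$, the claim follows from (10). ∎

### 4.2 Extended interleaved tandem

For $1\le\ell\le n$, the *interleaved tandem of span $\ell$* has one cross flow on $[k,k+\ell-1]\cap[1,n]$ for each $k=2-\ell,\dots,n$. Every server carries $\ell$ cross flows. Span 1 is the canonical tandem. Up to boundary flows, span 2 is the extended interleaved tandem of [7].

The next lemma is a lattice version of Shor's lower bound [10]. It is proved in Appendix B.

**Lemma 5.** *Let $T\ge\ell\ge1$, and let the $\xi_{k,s}$ be independent and uniform on $\{\pm1/2\}$. For a universal $c_2>0$,*
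$$\mathbf E\max_{0\le u_1\le\dots\le u_\ell\le T}\ \sum_{k=1}^\ell\sum_{s=u_k+1}^T\xi_{k,s}\ge c_2\sqrt{\ell T}\,\ln^{3/4}(2\ell).$$

**Theorem 4.** *The constant $\delta_0$ can be chosen so that, for all $1\le\ell\le n$ and $0<\delta\le\delta_0$, the interleaved Bernoulli tandem of span $\ell$ satisfies, for all large $t$,*
$$c\,\frac n\delta\ln^{3/2}(2\ell)\le\mathbf E[q(t)]\le K\,\frac n\delta\ln^{3/2}(2\ell).$$

*Proof.* Here $m=n+\ell$ and $\varepsilon=\delta/(3\ell/2+\delta)$. For $\delta\le1$, inequality (10) gives $\Phi\le3n/\delta$ and $\varepsilon\Phi\ge n/(6\ell)$. Hence $L\le\ln(15\ell)$, and Theorem 3 gives the upper bound.

For the lower bound, form $\lfloor n/\ell\rfloor$ blocks of $\ell$ servers. Any remaining servers form a block with an empty window. In a full block, let $F$ consist of the $\ell$ flows whose index $k$ lies in the block. They enter at distinct servers, and all of them cross the last one. Take
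$$T=\big\lfloor\ell\,\ln^{3/2}(2\ell)\,(c_2/(2\delta))^2\big\rfloor,$$
which is at least $\ell$ when $\delta_0$ is small enough.

Choose the times that attain the maximum in Lemma 5. The block then contributes at least
$$c_2\sqrt{\ell T}\ln^{3/4}(2\ell)-\delta T\ge c\,\frac{\ell}{\delta}\ln^{3/2}(2\ell)$$
to (12). Finally, $\ell\lfloor n/\ell\rfloor\ge n/2$. ∎

Let us compare this with (3), evaluated with the exact MGFs. We have $\delta_j(\theta)=\delta-\ell\,\theta^{-1}\ln\cosh(\theta/2)$. For $\delta\le1/9$, this is positive only if $\theta\le9\delta/\ell$. Each server contributes a factor of at least $1/(\theta\delta)$. So (3) exceeds one unless
$$b\ge\frac{n\ell}{9\delta}\ln\frac{\ell}{9\delta^2}.$$
For $\ell=n$ and fixed small $\delta$, this threshold has order $n^2\ln n$, while the true mean backlog has order $n\ln^{3/2}n$.

### 4.3 The price of multiplexing

We can now answer the question of the introduction. Let $\Pi(n,\varepsilon)$ be the supremum of $\mathbf E[q(t)]/(\kappa\Phi)$. It is taken over all $t$, all schedulers, and all trees with at most $n$ servers that satisfy $(H_1)$–$(H_3)$ with $\sigma=0$ and the given $\varepsilon$.

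**Corollary 1.** *There is a universal $\varepsilon_0>0$ such that, for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\ln^{3/2}\big(2\min\{n,1/\varepsilon\}\big)\le\Pi(n,\varepsilon)\le K\ln^{3/2}\big(2\min\{n,1/\varepsilon\}\big).$$

*Proof.* Take $\varepsilon_0=\min\{1/4,\delta_0/2\}$. Merging cross flows that have the same path preserves the hypotheses, $\kappa$ and $\Phi$. So we may assume $m\le n^2+1$. The upper bound then follows from Theorem 2 and (1).

For the lower bound, let
$$\ell=\min\{n,\lfloor\delta_0/(2\varepsilon)\rfloor\},\qquad\delta=\frac{3\ell\varepsilon}{2(1-\varepsilon)}\le\delta_0.$$
The interleaved Bernoulli tandem with $\ell$ servers and span $\ell$ has the prescribed $\varepsilon$. By Theorem 4 and (10), its ratio is at least $c\ln^{3/2}(2\ell)$. Finally, $\ln(2\ell)\ge c\ln(2\min\{n,1/\varepsilon\})$. ∎

## 5 Tree Network Analysis under Partial Dependence

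### 5.1 Performance bounds

Suppose now that the flows have a dependency graph: each arrival process is independent of the family of its non-neighbours. We apply Hölder's inequality to colour classes, following Janson [16].

**Corollary 2.** *Assume $(H_2)$ and $(H_3)$, and let the dependency graph have chromatic number $\chi$. Then Theorem 2 holds with $\kappa$ replaced by $\chi\kappa$.*

*Proof.* The flows of one colour are mutually independent. For a family of intervals, Hölder's inequality across the $\chi$ colours gives
$$\mathbf E[e^{\theta Z(\mathbf J)}]\le e^{\theta\sigma+\chi\kappa\theta^2a(\mathbf J)},\qquad0<\theta\le1/(\chi\kappa).$$
This replaces (4), the only place where independence was used. The modification of flow 1 in the delay proof preserves the dependency graph. ∎

### 5.2 Discussion

Theorem 2 does not supersede (3) in every respect. Its constant is large, so (3) remains the better numerical tool for small networks. Theorem 2 also does not give the exact decay rate as $b\to\infty$.

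In addition, (3) needs an MGF bound at only one value of $\theta$. The chaining uses a whole interval of values, including some at which $\delta_j(\theta)<0$. These values are useful because the fine links of the chain involve little traffic.

Finally, the model has no propagation or store-and-forward latency. Our results concern only the queueing caused by multiplexing.

## 6 Conclusion

For trees of constant-rate servers under $(H_1)$–$(H_3)$, the per-server factors of the stochastic PMOO bound can be removed. What remains is one term per flow, multiplied by a factor that is bounded at every fixed utilization. For $\sigma=0$ and high utilization $1-\varepsilon$, the worst-case factor for the mean backlog has order exactly $\ln^{3/2}(2\min\{n,1/\varepsilon\})$, and long interleaved flows attain it. Obtaining constants small enough for network dimensioning remains open.

## A Proof of Lemma 2

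### A.1 From monotone to Lipschitz functions

Complete the graph of $g\in\mathcal G$ by vertical segments into a monotone curve from $(0,0)$ to $(1,1)$. For $p\in[0,1]$, let $2\psi(p)$ be the ordinate of the unique point of this curve with $x+y=2p$. The function $\psi$ is non-decreasing and 1-Lipschitz, with $\psi(0)=0$ and $\psi(1)=1/2$.

The map $(x,y)\mapsto((x+y)/2,\,y/2)$ has Jacobian $1/4$. It sends points below the curve to points below the graph of $\psi$, and likewise for points above. Hence, for every $\mathcal C\subseteq\mathcal G$,
$$\int_0^1\operatorname{osc}_{\mathcal C}g\le4\int_0^1\operatorname{osc}_{\mathcal C}\psi.\tag{13}$$

Let $\mathcal D_k$ be the set of dyadic intervals of length $2^{-k}$ in $[0,1]$. Let $\psi_k$ interpolate $\psi$ linearly at their endpoints. Put $\beta_k=\sum_{J\in\mathcal D_k}\max_J|\psi-\psi_k|$. We claim that
$$\sum_{k\ge0}\beta_k^2\le12.\tag{14}$$

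On each $J'\in\mathcal D_l$, the function $\psi_{l+1}-\psi_l$ is a tent with slopes $\pm s_{J'}$. The derivatives of these tents are the orthogonal Haar components of $\psi'$. So the numbers $\gamma_l^2=2^{-l}\sum_{J'\in\mathcal D_l}s_{J'}^2$ satisfy $\sum_l\gamma_l^2\le1$. By Cauchy–Schwarz,
$$\beta_k\le\sum_{l\ge k}2^{-l}\sum_{J\in\mathcal D_k}\Big(\sum_{J'\in\mathcal D_l,\ J'\subseteq J}s_{J'}^2\Big)^{1/2}\le\sum_{l\ge k}2^{-(l-k)/2}\gamma_l.$$
Young's convolution inequality gives (14), since $(1-2^{-1/2})^{-2}<12$.

### A.2 The partitions

Let $k_*=\lceil\log_2m\rceil$ and $\mu_k=2^{-k}/Q$. We attach a record to $g$ at each level.

- For $k\le k_*$, record $\lfloor\psi(p)/\mu_k\rfloor$ at all endpoints $p$ of the intervals of $\mathcal D_k$. Also record, for each $J\in\mathcal D_k$,
$$B_J=\big\lceil\max_J|\psi-\psi_k|/\mu_k\big\rceil\in\{0,\dots,Q\}.$$
- For $k>k_*$, record the values of $\lfloor2^kg\rfloor$ on the $m$ fixed intervals.

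Two functions share a cell of $\mathcal P_k$ if their records agree at all levels up to $k$.

Set $H_0=\ln|\mathcal P_0|\le\ln(Q+1)$. The weight of any later cell is the weight of its parent plus the logarithm of the parent's number of children. Then $\sum_{\mathcal C}e^{-H_k(\mathcal C)}=1$ at every level.

### A.3 Coarse levels

For $k\le k_*$, let $\bar B_k=2^{-k}\sum_{J\in\mathcal D_k}(1+B_J)$. Then $\bar B_k\le2Q$ and $\bar B_k\le2+Q\beta_k$.

Within a cell of $\mathcal P_k$, two functions $\psi$ differ on $J$ by at most $(2B_J+1)\mu_k$. By (13),
$$O_k\le8\bar B_k2^{-k}/Q\le16\cdot2^{-k}.\tag{15}$$

Now let $k<k_*$ and fix a cell of $\mathcal P_k$. On each $J\in\mathcal D_k$, the next record has at most:

- $2$ possible values at the right endpoint;
- $4B_J+3$ possible values at the midpoint, since $\psi$ lies there in a known interval of length $(4B_J+2)\mu_{k+1}$;
- $4B_J+1$ possible values of $B_{J'}$ for each half $J'$, since $|\psi-\psi_{k+1}|\le2B_J\mu_k$ on $J$.

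The product of these counts is at most $e^{K(1+B_J)}$. Therefore
$$H_{k+1}-H_k\le K2^k\bar B_k.\tag{16}$$
Together with (15), this proves (a) for $k\le k_*$.

For (b), let $W$ be the set of integers $k\in[k_0,k_1]$ with $k<k_*$. By assumption, $|W|\le Q^2$. By (14) and Cauchy–Schwarz,
$$\sum_{k\in W}\bar B_k\le2Q^2+Q\sqrt{12Q^2}\le6Q^2.$$
For $k\in W$, (16) gives $H_{k+1}\le KQ2^{k_0}+K\sum_{l=k_0}^k2^l\bar B_l$. Exchanging the order of summation and using (15), we obtain
$$\sum_{k\in W}\Big(\frac{H_{k+1}}{2^k\sqrt Q}+2^k\sqrt Q\,O_k\Big)\le\frac K{\sqrt Q}\Big(Q+\sum_{k\in W}\bar B_k\Big)\le KQ^{3/2}.$$

### A.4 Fine levels

The record at level $k_*+1$ is a non-decreasing sequence of $m$ integers in $[0,4m]$. It has at most $2^{5m}$ possible values. Each later level splits a cell into at most $2^m$ children. Hence
$$H_{k+1}\le Km(Q+k-k_*)\qquad(k\ge k_*).$$
Also, $O_k\le2^{-k}$ for $k>k_*$. This completes (a). Finally,
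$$\sum_{k\ge k_*}\Big(\frac{H_{k+1}}{\sqrt{m2^k}}+\sqrt{m2^k}\,O_k\Big)\le K\sum_{k\ge k_*}(Q+k-k_*)\,2^{-(k-k_*)/2}\le KQ,$$
which completes (b). ∎

## B Proof of Lemma 5

Choosing the better of $u_k\equiv0$ and $u_k\equiv T$ gives at least $c_1\sqrt{\ell T}$. So we may assume that $\ell$ exceeds a large universal constant.

Place $\xi_{k,s}$ at the point $((k-1)/\ell,\,s/T)$. For a non-decreasing $\varphi:[0,1]\to[0,1]$, the choice $u_k=\lfloor T\varphi((k-1)/\ell)\rfloor$ collects the variables strictly above the graph of $\varphi$. We construct a random such function.

**Construction.** Let $N=\lfloor\frac12\log_4\ell\rfloor$ and $\alpha=1/(8\lceil\sqrt N\,\rceil)$. Note that $1/4$ is a multiple of $\alpha$. Start with $\varphi_0(x)=1/4+x/2$.

At step $p=0,\dots,N-1$, divide $[0,1)$ into half-open intervals $J$ of length $w=4^{-p}$, and set $h=\alpha w$. The function $\varphi_p$ is affine on each $J$, with slope in $(1/2+\alpha\mathbb Z)\cap[1/4,3/4]$. Call $J$ *active* if this slope lies in $(1/4,3/4)$. On inactive intervals, set $\varphi_{p+1}=\varphi_p$.

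On an active $J$, let $\tau_J$ be the symmetric tent of height $h/2$, whose slopes are $\pm\alpha$. Reveal the variables in the diamond
$$U_J=\{(x,y):x\in J,\ |y-\varphi_p(x)|<\tau_J(x)-h/4\}.$$
If their sum is positive, set $\varphi_{p+1}=\varphi_p-\tau_J$ on $J$. If it is negative, set $\varphi_{p+1}=\varphi_p+\tau_J$. Break ties by an independent fair coin.

Both choices preserve the condition on the slopes and the endpoint values. So all curves increase from $1/4$ to $3/4$, and all diamonds lie in the unit square.

**Independence.** The strips $\Sigma_p=\{|y-\varphi_p(x)|\le\alpha4^{-p}\}$ are nested, because $|\varphi_{p+1}-\varphi_p|\le h/2$. The diamonds of step $p$ lie in $\Sigma_p\setminus\Sigma_{p+1}$. Thus no variable is revealed twice. Given the past, the variables revealed at each step are independent and symmetric.

The graph of $\varphi_N$ lies in every strip. So each diamond is entirely above it if its sum is positive, and entirely below it if its sum is negative. A tied diamond contributes zero. The variables that are never revealed have conditional mean zero.

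By Khintchine's inequality, the expected sum above $\varphi_N$ is therefore at least
$$c_1\sum_{p=0}^{N-1}\mathbf E\sum_{J\text{ active at step }p}\sqrt{\#U_J},\tag{17}$$
where $\#U_J$ is the number of lattice points in $U_J$.

**Counting.** Over the middle quarter of $J$, the diamond has vertical extent at least $h/4$. For large $\ell$, both $\ell w$ and $Th$ are at least $\alpha\sqrt\ell\ge8$. Hence
$$\#U_J\ge(\ell w/4-1)(Th/4-1)\ge\alpha\,\ell T\,16^{-p}/64.$$

At a fixed non-dyadic $x$, the slope $\varphi_p'(x)$ is a symmetric random walk with steps $\pm\alpha$, stopped at distance $1/4$ from its start. Its variance is at most $N\alpha^2\le1/64$. By Chebyshev's inequality, it has stopped with probability at most $1/4$. So the expected number of active intervals at step $p$ is at least $\frac34\,4^p$.

It follows that (17) is at least
$$cN\sqrt{\alpha\ell T}\ge c\sqrt{\ell T}\,N^{3/4}\ge c\sqrt{\ell T}\,\ln^{3/4}(2\ell).\qquad∎$$
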